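# Exact Worst Case Rates for Strongly Convex Subspace Minimization Using Inexact Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients obtained from a simulation may carry relative errors of one half or more, even when directional derivatives can be computed accurately. Carter proposed using one such derivative to correct each approximate gradient. We ask what is gained by carrying this correction to its limit, so that the objective is minimized exactly over the span of all approximate gradients received so far.

For strongly convex functionals with Lipschitz gradient on a Hilbert space, we determine the exact worst case linear rate of this method for every condition number $\kappa>1$ and every relative error level $0<\xi<1$. For quadratics, where the method is flexible conjugate gradients, the rate is given by an extremal problem of Szegő type. For general functionals it is given by an explicit algebraic condition. Each rate is attained at every step by an example. For $\kappa\ge4$, both rates amount to order $\sqrt\kappa+\kappa\xi^2/(1-\xi^2)$ gradient evaluations per digit. We also obtain the exact rate for general functionals when the gradients have no error.

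## 1 Introduction

In design and parameter estimation problems governed by differential equations, an accurate gradient is often much more expensive than an accurate derivative in a single direction. Carter [1] showed that trust region algorithms in Hilbert space tolerate large relative errors in the gradient. He also observed that one directional derivative suffices to replace an approximate gradient by the projection of the true gradient onto the same line.

The same correction can be made on the span of all the approximate gradients computed so far. The objective can then be minimized over that span before another gradient is requested. How much progress does each inexact gradient buy when it is used in this way? With exact gradients and a quadratic objective, the procedure is the conjugate gradient method. With inexact gradients, it is not evident whether it resembles conjugate gradients or steepest descent.

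We answer this question exactly for strongly convex functionals with Lipschitz gradient, and separately for quadratics. If $\kappa$ is the condition number and $\xi$ the relative error, the conjugate gradient order $\sqrt\kappa$ survives in the worst case precisely when $\xi=O(\kappa^{-1/4})$. At a fixed error level, keeping all the old directions improves on an exact line search by only a bounded factor. For general functionals and $\xi=0.5$, this factor tends to about $4.2$ as $\kappa\to\infty$.

Throughout, subspace minimizations are exact and only gradient evaluations are counted. Our examples give lower bounds for this method, not for all methods that use the same information.

**Synopsis.** Section 2 states the problem and the algorithm and discusses earlier work. Section 3 derives upper bounds from a weighted inequality for minimizers over nested subspaces. Section 4 constructs examples that attain the rates. Section 5 estimates the rates and treats exact gradients and larger subspaces. Section 6 summarizes the results.

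## 2 Preliminaries

Let $H$ be a real Hilbert space. We wish to

$$\text{minimize } f(x),\qquad x\in H, \tag{1}$$

under the following assumptions, in which $0<\mu<L$.

**A.1** $f$ is Fréchet differentiable, and $\nabla f$ is Lipschitz continuous with constant $L$.

**A.2** $f-\frac\mu2\|\cdot\|^2$ is convex.

Put $\kappa=L/\mu$ and $q=1/\kappa$. For the analysis we scale and translate so that $L=1$, $\mu=q$, the minimizer is $0$, and $f(0)=0$.

At an iterate $x_k$, write $r_k=\nabla f(x_k)$ and let $g_k$ be the computed approximation. We use the relative error condition of [1],

$$\|g_k-r_k\|\le\xi\|g_k\|,\qquad \xi=\sin\theta,\quad 0<\theta<\pi/2. \tag{2}$$

If $r_k\ne0$, this implies that $g_k\neq0$ and

$$\langle g_k,r_k\rangle\ge\cos\theta\,\|g_k\|\,\|r_k\|. \tag{3}$$

Conversely, any nonzero vector satisfying (3) has a positive multiple satisfying (2), namely the one whose error is orthogonal to $r_k$. Our algorithm uses only the direction of $g_k$, so the two conditions are interchangeable. The same is true of the condition $\|g_k-r_k\|\le\xi\|r_k\|$.

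The correction proposed in [1, Section 4] is

$$\bar g_k=\frac{\langle r_k,g_k\rangle}{\langle g_k,g_k\rangle}\,g_k. \tag{4}$$

More generally, the projection of $\nabla f(x)$ onto a known subspace $V$ can be found from $\dim V$ directional derivatives. This projection is the exact gradient of the restriction of $f$ to $x_0+V$. Step (c) below therefore needs no further evaluation of the full gradient.

**Algorithm (1): Subspace minimization using inexact gradients.**

Select $x_0\in H$ and set $V_0=\{0\}$. For $k=0,1,\dots$ do:

(a) Obtain $g_k$ satisfying (2).

(b) Set $V_{k+1}=V_k+\operatorname{span}\{g_k\}$.

(c) Let $x_{k+1}$ minimize $f$ over $x_0+V_{k+1}$.

The algorithm does not use the values of $\mu$, $L$ or $\xi$. If $P_k$ denotes the orthogonal projection onto $V_k$, then

$$x_k-x_0\in V_k,\qquad P_kr_k=0, \tag{5}$$

and, by (3),

$$\|P_{k+1}r_k\|\ge\cos\theta\,\|r_k\|. \tag{6}$$

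The *worst case rate* on a class of problems is the supremum of $\limsup_n f(x_n)^{1/(2n)}$ over all runs on that class. The following comments relate this quantity to earlier work.

1. If only the newest direction is kept, step (c) is an exact line search. De Klerk, Glineur and Taylor [3] showed that the exact rate is then
$$\rho_{\rm LS}=\frac{\kappa(1+\xi)-(1-\xi)}{\kappa(1+\xi)+(1-\xi)}. \tag{7}$$

2. For quadratics, Algorithm (1) is the untruncated flexible conjugate gradient method. When $\xi=0$ its rate is
$$\rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Golub and Ye [6] and Notay [11] give upper bounds for conjugate gradients with inexact directions. Knyazev and Lashuk [8] prove that the method can be as slow as steepest descent when the angle is measured in the energy inner product, which corresponds to $\kappa=1$ here. We know of no earlier exact rate with both $\kappa>1$ and $\xi>0$.

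3. Condition (6) is the bulk criterion of adaptive Galerkin methods. The usual analysis, as in Cohen, Dahmen and DeVore [2], treats one step at a time and gives the factor $(1-q\cos^2\theta)^{1/2}$.

4. With exact gradients, Algorithm (1) is the greedy first order method of Drori and Taylor [4]. They analyze it exactly for smooth convex functions and numerically for strongly convex ones.

5. Vasin, Tyurin and Gasnikov [16], for $\xi\le1/3$, and Tyurin et al. [13], for all $\xi<1$, give other methods that need $O(\sqrt\kappa+\kappa\tan^2\theta)$ inexact gradients per digit. Vasin and Gasnikov [15] prove a lower bound of order $\kappa^{\pi/(2\pi-2\theta)}$, for fixed $\theta$, for all methods that remain in the span of the approximate gradients. For Algorithm (1) we show that the larger of these two orders is the true one.

## 3 Convergence Results

Fix $n\ge0$. We *complete* the first $n$ steps of a run to a sequence indexed by all integers, by setting

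$$x_k=x_0,\ \ V_k=\{0\}\quad(k<0),\qquad x_k=0,\ \ V_k=H\quad(k>n).$$

Then (5) holds for every $k$, and (6) holds for $0\le k<n$. The projections $Q_j=P_{j+1}-P_j$, $0\le j\le n$, are mutually orthogonal and sum to the identity. They satisfy

$$Q_jr_j=P_{j+1}r_j,\qquad Q_jr_k=0\quad(k>j).$$

Both upper bounds rest on the following observation.

**Lemma 3.1.** Let $f$ satisfy A.1 and A.2, let $0<\rho<1$, and suppose the completed run satisfies

$$\sum_{k\in\mathbb Z}\rho^{-2k}\|P_{k+1}r_k\|^2\le\cos^2\theta\sum_{k\in\mathbb Z}\rho^{-2k}\|r_k\|^2. \tag{8}$$

Then, with $C=\rho\cot\theta/\sqrt{1-\rho^2}$,

$$\|r_n\|\le C\rho^n\|r_0\|,\qquad f(x_n)\le\kappa C^2\rho^{2n}f(x_0). \tag{9}$$

**Proof.** Subtract the right side of (8) from the left. The terms with $k<0$ total $-\cos^2\theta\,\rho^2(1-\rho^2)^{-1}\|r_0\|^2$. Those with $0\le k<n$ are nonnegative by (6). The term $k=n$ equals $\sin^2\theta\,\rho^{-2n}\|r_n\|^2$, and later terms vanish. This gives the first bound. The second follows from $2qf(x)\le\|\nabla f(x)\|^2\le2f(x)$. □

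We first consider quadratics. Integrals below are means over the unit circle $|z|=1$. Put $p_\rho(z)=|1-\rho z|^2$, and recall that

$$\int\log p_\rho=0,\qquad \int 1/p_\rho=\frac1{1-\rho^2}.$$

Define

$$\Gamma(\rho)=\sup_{q\le w\le1}\ \frac{\exp\int\log w}{\int w/p_\rho}, \tag{10}$$

where $w$ ranges over measurable functions. This problem reduces to one variable.

**Lemma 3.2.** Let $\varphi(r)=r-1-\log r$ and $w_t=\min\{1,\max\{q,tp_\rho\}\}$. Then

$$-\log\Gamma(\rho)=\min_{t>0}\int\varphi\Big(\frac{w_t}{tp_\rho}\Big), \tag{11}$$

and the supremum in (10) is attained by some $w_t$. The function $\Gamma$ is continuous on $(0,1)$. It equals $1$ for $\rho\le\rho_0$, is less than $1$ for $\rho>\rho_0$, and tends to $0$ as $\rho\to1$.

**Proof.** For fixed $w$, put $I=\int w/p_\rho$. Then

$$\int\varphi\Big(\frac w{tp_\rho}\Big)=\frac It-1+\log t-\int\log w,$$

whose minimum over $t$ is $\log I-\int\log w$. For fixed $t$, the integrand is minimized pointwise by $w_t$. The resulting integral is continuous in $t$ and tends to infinity as $t\to0$ or $t\to\infty$. Interchanging the two minimizations proves (11) and attainment.

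The minimum in (11) is zero exactly when some $tp_\rho$ takes all its values in $[q,1]$. This means $(1+\rho)^2\le\kappa(1-\rho)^2$, or $\rho\le\rho_0$. Continuity follows from (10), since $\log p_\rho$ depends continuously on $\rho$ in the uniform norm. Finally, (10) gives $\Gamma(\rho)\le\kappa(1-\rho^2)$. □

**Theorem 3.3.** Let $f(x)=\frac12\langle Ax,x\rangle$, where $A$ is self-adjoint and $qI\le A\le I$. If $\Gamma(\rho)\le\cos^2\theta$, then every run of Algorithm (1) satisfies (9) for all $n$.

**Proof.** We may assume $x_0\ne0$. Complete the run, and put $d_j=x_j-x_{j+1}$ for $0\le j\le n$. By (5), $d_j\in V_{j+1}$ and $Ad_j=r_j-r_{j+1}$ is orthogonal to $V_j$. Hence the $d_j$ are $A$-orthogonal.

In the complexification of $H$ define, for $|z|=1$,

$$R(z)=\sum_{k\le n}(z/\rho)^kr_k=\frac1{1-\rho/z}\sum_{j=0}^n(z/\rho)^jAd_j.$$

By $A$-orthogonality,

$$\langle A^{-1}R(z),R(z)\rangle=\frac{\Sigma}{p_\rho(z)},\qquad \Sigma=\sum_{j=0}^n\rho^{-2j}\langle Ad_j,d_j\rangle>0.$$

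Thus $\|R\|^2=\Sigma w/p_\rho$ for a function $w$ with values in $[q,1]$. From (10) and Parseval's identity,

$$\exp\int\log\|R\|^2\le\Gamma(\rho)\int\|R\|^2=\Gamma(\rho)\sum_k\rho^{-2k}\|r_k\|^2. \tag{12}$$

We bound the left side from below as in Szegő's extremal problem [7]. Put $m_j=\rho^{-2j}\|P_{j+1}r_j\|^2$ and $m=\sum_{j=0}^n m_j$. The function $z^{-j}Q_jR(z)$ is a power series in $1/z$, convergent for $|1/z|<1/\rho$, with constant term $\rho^{-j}P_{j+1}r_j$. The logarithm of its norm is subharmonic, so

$$\int\log\|Q_jR\|^2\ge\log m_j.$$

By concavity of the logarithm,

$$\log\|R\|^2\ge\sum_{j:\,m_j>0}\frac{m_j}m\log\frac{m\|Q_jR\|^2}{m_j}.$$

Integration gives $\exp\int\log\|R\|^2\ge m$. Together with (12) this proves (8), and Lemma 3.1 applies. □

We now drop the assumption that $f$ is quadratic. Given $0<\rho<1$, write $s=\sqrt{1-\rho^2}$. For $s<y<1$ define

$$
\begin{aligned}
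c_1&=q(1+s)-\frac{(1-y)s^2}{y^2},\qquad c_2=qs+\frac{s^2}y,\\
c_3&=1+y-q(1-s)-\frac{y^2-s^2}{1-y}\tan^2\theta .
\end{aligned}\tag{13}
$$

We call $\rho$ *admissible* if there is a $y\in(s,1)$ for which

$$c_1>0\quad\text{and}\quad c_2^2\le c_1c_3. \tag{14}$$

This condition comes from two quadratic forms, which describe the history of one coordinate of the iterates and gradients. Let $X$ be the space of pairs $(b,a)$ of real sequences in $\ell^2(\mathbb Z)$ such that

$$a_i=0\quad(i<0),\qquad b_i=\rho^ib_0\quad(i\ge0).$$

For such a pair put $u=a-qb$ and $v=b-a$, and define

$$F=\sum_{i\in\mathbb Z}u_i(v_i-\rho v_{i+1}),\qquad G=a_0^2-\cos^2\theta\,\|a\|^2.$$

We also use the abbreviations

$$\sigma=\frac\rho{1+s},\qquad\tau=\frac{1-y}\rho,\qquad\lambda=\frac{y^2-s^2}{2(1-y)\cos^2\theta}. \tag{15}$$

Notice that $\rho\sigma=1-s$ and $0<\tau<\sigma<\rho$. As $y$ runs through $(s,1)$, $\lambda$ runs through $(0,\infty)$.

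**Lemma 3.4.** For $s<y<1$ and $(b,a)\in X$,

$$
\begin{aligned}
2(F+\lambda G)={}&-c_1b_0^2+2c_2b_0a_0-c_3a_0^2-q(1+s)\sum_{i<0}(v_i-\sigma v_{i+1})^2\\
&-\frac\rho\tau\sum_{i\ge1}\Big(a_i-\tau a_{i-1}-\frac{\tau s^2}y\rho^{i-1}b_0\Big)^2 .
\end{aligned}\tag{16}
$$

Consequently, $\rho$ is admissible if and only if $F+\lambda G\le0$ on $X$ for some $\lambda>0$.

**Proof.** For $i<0$ we have $u_i=-qv_i$, and

$$2\sum_{i<0}v_i(v_i-\rho v_{i+1})=(1+s)\sum_{i<0}(v_i-\sigma v_{i+1})^2-(1-s)v_0^2.$$

For $i\ge0$ we have $v_i-\rho v_{i+1}=s^2\rho^ib_0-(a_i-\rho a_{i+1})$, and the sum $\sum_{i\ge0}b_i(v_i-\rho v_{i+1})$ telescopes to $b_0v_0$. Put

$$E(a)=2\sum_{i\ge0}a_i(a_i-\rho a_{i+1}).$$

Substituting $v_0=b_0-a_0$ gives

$$
\begin{aligned}
2F={}&-q(1+s)b_0^2+2qsb_0a_0+q(1-s)a_0^2+2s^2b_0\sum_{i\ge0}\rho^ia_i-E(a)\\
&-q(1+s)\sum_{i<0}(v_i-\sigma v_{i+1})^2 .
\end{aligned}\tag{17}
$$

Now let $t_i=a_i-\tau a_{i-1}$, so that $t_0=a_0$. Since $1-\rho\tau=y$ and $\rho/\tau+\rho\tau=2+2\lambda\cos^2\theta$,

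$$\sum_{i\ge0}\rho^ia_i=\frac1y\sum_{i\ge0}\rho^it_i,\qquad E(a)+2\lambda\cos^2\theta\,\|a\|^2=\frac\rho\tau\sum_{i\ge0}t_i^2.$$

Add $2\lambda G$ to (17) and complete the square in each $t_i$ with $i\ge1$. This produces the last sum in (16) and the term $(1-y)s^2b_0^2/y^2$. The coefficient of $a_0^2$ is $q(1-s)+2\lambda-\rho/\tau=-c_3$. Thus (16) holds.

For any $b_0$ and $a_0$, some pair in $X$ makes both sums in (16) vanish. Hence $F+\lambda G\le0$ on $X$ exactly when the form in $(b_0,a_0)$ is nonpositive. Since $c_2>0$, this is equivalent to (14). □

**Theorem 3.5.** Let $f$ satisfy A.1 and A.2. If $\rho$ is admissible, then every run of Algorithm (1) satisfies (9) for all $n$.

**Proof.** Complete the run, and put $\mathbf u_k=r_k-qx_k$ and $\mathbf v_k=x_k-r_k$. The function $\tilde f=f-\frac q2\|\cdot\|^2$ is convex and its gradient is $(1-q)$-Lipschitz. Therefore [10, Theorem 2.1.5],

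$$\tilde f(x_j)\ge\tilde f(x_k)+\langle\mathbf u_k,x_j-x_k\rangle+\frac{\|\mathbf u_j-\mathbf u_k\|^2}{2(1-q)}.$$

Let $\psi_k=(1-q)\tilde f(x_k)-\frac12\|\mathbf u_k\|^2$. Since $(1-q)x_k=\mathbf u_k+\mathbf v_k$, the inequality becomes

$$\psi_j\ge\psi_k+\langle\mathbf u_k,\mathbf v_j-\mathbf v_k\rangle.$$

Combine the cases $j=k-1$ and $j=n+1$ with weights $\rho^2$ and $1-\rho^2$. Since $x_{n+1}=0$, we obtain

$$\psi_k-\rho^2\psi_{k-1}\le\langle\mathbf u_k,\mathbf v_k-\rho^2\mathbf v_{k-1}\rangle.$$

This is the weighted off-by-one inequality of Lessard, Recht and Packard [9]. Multiply by $\rho^{-2k}$ and sum over $\mathbb Z$. The left side telescopes to zero, so

$$\sum_k\rho^{-2k}\langle\mathbf u_k,\mathbf v_k-\rho^2\mathbf v_{k-1}\rangle\ge0. \tag{18}$$

Choose an orthonormal basis of $H$ made up of bases for the ranges of $Q_0,\dots,Q_n$. To a basis vector $\omega$ in the range of $Q_j$, assign the sequences

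$$b_i=\rho^{i-j}\langle x_{j-i},\omega\rangle,\qquad a_i=\rho^{i-j}\langle r_{j-i},\omega\rangle.$$

By (5), this pair belongs to $X$.

The sum of $F$ over all basis vectors is the left side of (18). By Lemma 3.4, the sum of $G$ over all basis vectors is therefore nonpositive. That statement is (8), and Lemma 3.1 applies. □

## 4 Attaining the Rates

We now construct runs for which

$$f(x_k)=\rho^{2k}f(x_0)>0\quad\text{and}\quad\|r_k\|=\rho^k\|r_0\|\qquad\text{for all }k\ge0. \tag{19}$$

In each example $H=\ell^2(\{0,1,\dots\})$, with unit vectors $\delta_0,\delta_1,\dots$, and $g_k$ is a positive multiple of $\delta_k$. The corrected gradient (4) is then the Galerkin approximation $P_{k+1}r_k$.

**Theorem 4.1.** For $\kappa>1$ and $0<\theta<\pi/2$, the equation $\Gamma(\rho)=\cos^2\theta$ has exactly one root $\rho_Q$ in $(0,1)$. There is a quadratic satisfying A.1 and A.2, and a run on it, for which (19) holds with $\rho=\rho_Q$. Thus $\rho_Q$ is the worst case rate for quadratics.

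**Proof.** A root $\rho$ exists by Lemma 3.2. Let $w=w_t$ attain the supremum in (10), and let $h$ be the outer function with $|h|^2=w$ on the circle and $h(0)>0$. Then $h$ and $1/h$ are bounded and analytic in the disc, and $h(0)^2=\exp\int\log w$. The Taylor coefficients of $h$ are real because $w(\bar z)=w(z)$.

Identify sequences in $H$ with power series, and let $T$ be multiplication by $h$. Both $T$ and $T^{-1}$ are lower triangular, with $\|T\|\le1$ and $\|T^{-1}\|\le q^{-1/2}$. Hence $f(x)=\frac12\|T^*x\|^2$ satisfies A.1 and A.2. Define

$$x_k=(T^*)^{-1}\sum_{i\ge k}\rho^i\delta_i,\qquad V_k=\operatorname{span}\{\delta_0,\dots,\delta_{k-1}\}.$$

Since $(T^*)^{-1}$ is upper triangular, $x_k-x_0\in V_k$. The gradient $r_k=TT^*x_k$ is the power series

$$\frac{(\rho z)^kh(z)}{1-\rho z},$$

which is orthogonal to $V_k$. So $x_k$ minimizes $f$ over $x_0+V_k$.

The cosine of the angle between $r_k$ and $\delta_k$ is $h(0)(\int w/p_\rho)^{-1/2}=\cos\theta$. We therefore have a run of Algorithm (1), and the formulas for $x_k$ and $r_k$ give (19).

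If there were two roots, the example for the larger would contradict Theorem 3.3 for the smaller. □

The proof of Theorem 3.5 used only two convexity inequalities at each iterate, whereas an example must satisfy all of them. We first find a case of equality in that proof, and then show that the remaining inequalities hold automatically.

**Lemma 4.2.** There are an admissible $\rho$, a number $y\in(s,1)$, and a pair $(b,a)\in X$ such that $b_0=1$, $a_0>0$, $F=G=0$, and

$$v_i=\sigma v_{i+1}\ \ (i<0),\qquad a_i=\tau a_{i-1}+\frac{\tau s^2}y\rho^{i-1}\ \ (i\ge1),\qquad c_2a_0=c_1. \tag{20}$$

**Proof.** By (17), the maximum of $2F$ over the entries $b_i$ with $i<0$, for $b_0=1$ and fixed $a$, is

$$J_\rho(a)=-q(1+s)+2qsa_0+2s^2\sum_{i\ge0}\rho^ia_i+q(1-s)a_0^2-E(a).$$

We have

$$E(a)=(1+s)\sum_{i\ge0}(a_i-\sigma a_{i-1})^2\ge a_0^2.$$

The quadratic part of $J_\rho$ is thus at most $-(1-q)a_0^2$, and $J_\rho$ is concave. On the closed convex cone $\mathcal K=\{a:a_0\ge\cos\theta\,\|a\|\}$, the Cauchy–Schwarz inequality gives

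$$J_\rho(a)\le-q+4s\|a\|-(1-q)\cos^2\theta\,\|a\|^2.$$

Since $J_\rho(0)\ge-2q$, the maximum $\Psi(\rho)$ of $J_\rho$ on $\mathcal K$ is attained in a ball independent of $\rho$. On that ball $J_\rho(a)$ is continuous in $\rho$, uniformly in $a$. So $\Psi$ is continuous.

The last bound also shows that $\Psi(\rho)<0$ for $\rho$ near $1$. For $\rho=\sin\theta$, the pair $a=b=(\rho^i)_{i\ge0}$ has $a\in\mathcal K$ and $F=0$, so $\Psi(\sin\theta)\ge0$. We may therefore fix $\rho$ with $\Psi(\rho)=0$.

For this $\rho$, $G\ge0$ implies $F\le0$ on $X$. If $b_0=0$, this follows from the bound on the quadratic part. Otherwise scale so that $b_0=1$. Then the sequence $|a|$ of absolute values lies in $\mathcal K$, and

$$2F\le J_\rho(a)\le J_\rho(|a|)\le0.$$

We now apply the S-lemma [12]: if $F,G$ are real quadratic forms, $G$ is positive somewhere, and $G\ge0$ implies $F\le0$, then $F+\lambda G\le0$ for some $\lambda\ge0$. Here $G>0$ when $a=\delta_0$. The finite dimensional statement suffices. For each finite dimensional subspace containing a fixed point with $G>0$, the valid multipliers form a nonempty compact set, and these sets have the finite intersection property.

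The multiplier is not zero, since $F=(1-q)^2/4>0$ for $b=(\rho^i)_{i\ge0}$ and $a=\frac{1+q}2b$. By Lemma 3.4, $\rho$ is admissible, with $y$ determined by $\lambda$.

A pair attaining $\Psi(\rho)$ has $F=0$ and $G\ge0$, hence $G=0$. Both sums in (16) must then vanish, and $(1,a_0)$ must lie in the kernel of the remaining nonpositive form. This gives (20), and $a_0=c_1/c_2>0$. □

Let $S$ be the shift on $\ell^2(\mathbb Z)$ given by $(Su)_i=u_{i-1}$. In the next lemma we also allow $y=1$ and $\tau=0$, for which $c_1$ and $c_2$ are still defined.

**Lemma 4.3.** Let $s<y\le1$, and let $(b,a)\in X$ satisfy $b_0=1$, $a_0>0$, $F=0$, and (20). Then

$$\rho^k\langle S^ku,v\rangle\le\langle u,v\rangle\qquad\text{for every }k\in\mathbb Z. \tag{21}$$

**Proof.** Put $\beta_k=\langle S^ku,v-\rho S^{-1}v\rangle$. Then $\beta_0=F=0$, and

$$\rho^k\langle S^ku,v\rangle-\rho^{k+1}\langle S^{k+1}u,v\rangle=\rho^k\beta_k.$$

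It suffices to show that $\beta_k\ge0$ for $k>0$ and $\beta_k\le0$ for $k<0$.

Write $a(z)=\sum a_iz^i$, and similarly for the other sequences. By (20), for $\sigma<|z|<1/\rho$,

$$a(z)=\frac1{1-\tau z}\Big(a_0+\frac{\tau s^2}y\,\frac z{1-\rho z}\Big),\qquad b(z)=\frac1{1-\rho z}+\frac{\sigma(1-a_0)}{z-\sigma}.$$

In particular, $s^2u(\rho)=c_2a_0-c_1=0$. With $D(z)=(1-\sigma/z)(1-\rho z)(1-\tau z)$, we have

$$
\begin{aligned}
D(z)a(z)&=(1-\sigma/z)\big(a_0+(\tau s^2/y-\rho a_0)z\big),\\
D(z)b(z)&=(1-\tau z)\big(s+(1-s)a_0-\sigma a_0/z\big).
\end{aligned}
$$

The terms in $1/z$ cancel in $Dv$, and $Du$ vanishes at $z=\rho$. We can therefore write

$$D(z)v(z)=N_0+N_1z,\qquad D(z)u(z)=(1-\rho/z)(M_0+M_1z).$$

Comparing coefficients, and using $\rho\sigma=1-s$, $\rho=(1+s)\sigma$ and $\rho\tau=1-y$, gives

$$
\begin{aligned}
N_0&=\frac{s+y}{1+s}\Big(\frac sy-a_0\Big),&\qquad N_1&=(s+y)\Big(\sigma a_0-\frac{\tau s}y\Big),\\
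M_0&=\frac{(1-q)a_0}{1+s}>0,& M_1&=-\rho M_0-\nu N_1,
\end{aligned}\tag{22}
$$

where $\nu=(s+qy)/(s+y)>0$. On the unit circle,

$$\sum_k\beta_kz^k=u(1/z)(1-\rho/z)v(z)=\frac{(M_0+M_1/z)(N_0+N_1z)}{|1-\sigma z|^2|1-\tau z|^2}.$$

Let $K_k$ be the Fourier coefficients of $|1-\sigma z|^{-2}|1-\tau z|^{-2}$. Up to a positive constant,

$$K_k=\frac{\sigma^{|k|+1}}{1-\sigma^2}-\frac{\tau^{|k|+1}}{1-\tau^2}>0.$$

We then have

$$\frac{\beta_k}{K_k}=M_0N_1\frac{K_{k-1}}{K_k}+M_0N_0+M_1N_1+M_1N_0\frac{K_{k+1}}{K_k}. \tag{23}$$

Put $\eta=K_1/K_0=(\sigma+\tau)/(1+\sigma\tau)$. We claim that

$$(1+s)\tau<\eta<\rho. \tag{24}$$

The right inequality holds because $\tau<\sigma$ and $\rho=2\sigma/(1+\sigma^2)$. The left is equivalent to $\sigma-s\tau-\rho\tau^2>0$. This expression decreases in $\tau$ and vanishes at $\tau=\sigma$, which proves the claim.

The formula for $K_k$ gives $K_k^2\ge K_{k-1}K_{k+1}$ for $k\ne0$, and $\eta<1$ gives the same for $k=0$. So $K_{k+1}/K_k$ is nonincreasing in $k$.

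It remains to determine the signs in (23). By (22) and (24),

$$\frac{\eta N_0+N_1}{s+y}=\Big(\frac\eta{1+s}-\tau\Big)\frac sy+\frac{\rho-\eta}{1+s}\,a_0>0. \tag{25}$$

After substituting for $M_1$, the equation $\beta_0=0$ reads

$$M_0(1-\rho\eta)N_0=\big[M_0(\rho-\eta)+\nu(\eta N_0+N_1)\big]N_1.$$

The factors multiplying $N_0$ and $N_1$ are positive. Hence $N_0$ and $N_1$ have the same sign, and by (25) both are positive. Then $M_1<0$ by (22).

The right side of (23) is therefore nondecreasing in $k$. It vanishes at $k=0$, which gives the required signs. □

**Theorem 4.4.** For $\kappa>1$ and $0<\theta<\pi/2$, there is a smallest admissible number $\rho_C$. There is a functional satisfying A.1 and A.2, and a run on it, for which (19) holds with $\rho=\rho_C$. Thus $\rho_C$ is the worst case rate under A.1 and A.2.

**Proof.** Take $\rho$ and $(b,a)$ from Lemma 4.2. For $k\ge0$ define vectors in $\ell^2(\mathbb Z)$ by

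$$\hat x_k=\rho^kS^kb,\qquad r_k=\rho^kS^ka,\qquad\mathbf u_k=\rho^kS^ku,\qquad\mathbf v_k=\rho^kS^kv.$$

Let $U$ be the closed convex hull of the $\mathbf u_k$. It contains $0$, since $\mathbf u_k\to0$. Let $\Pi$ be the projection onto $U$.

By (21), $\langle\mathbf u_k-\mathbf u_j,\mathbf v_j\rangle\le0$ for all $j,k\ge0$. Hence

$$\Pi\big((1-q)\hat x_j\big)=\Pi(\mathbf u_j+\mathbf v_j)=\mathbf u_j.$$

Following the usual construction of interpolating functions (see [5]), set

$$\phi(x)=\frac q2\|x\|^2+\max_{\mathbf u\in U}\Big\{\langle\mathbf u,x\rangle-\frac{\|\mathbf u\|^2}{2(1-q)}\Big\}.$$

Then $\nabla\phi(x)=qx+\Pi((1-q)x)$. So $\phi$ satisfies A.1 and A.2, its minimum is $\phi(0)=0$, and

$$\nabla\phi(\hat x_k)=r_k,\qquad\phi(\hat x_k)=\rho^{2k}\phi(\hat x_0).$$

Regard $H$ as the subspace of sequences supported on $i\ge0$, and define

$$f(x)=\min_{w\in H^\perp}\phi(x+w),\qquad x\in H.$$

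The convex conjugate of $f$ is the restriction of $\phi^*$ to $H$, so $f$ also satisfies A.1 and A.2. Let $x_k$ be the projection of $\hat x_k$ onto $H$. Since $r_k\in H$, we have $f(x_k)=\phi(\hat x_k)$ and $\nabla f(x_k)=r_k$.

For $i\ge k$, the $i$th coordinate of $x_k$ is $\rho^i$. For $i<k$, the $i$th coordinate of $r_k$ is zero. So $x_k$ minimizes $f$ over $x_0+\operatorname{span}\{\delta_0,\dots,\delta_{k-1}\}$. Because $G=0$ and $a_0>0$, the angle between $r_k$ and $\delta_k$ is $\theta$.

This is a run satisfying (19). By Theorem 3.5, no number smaller than $\rho$ is admissible. □

## 5 Consequences and Extensions

We first describe how the two rates depend on $\kappa$ and $\theta$.

**Corollary 5.1.** Let $0<\theta<\pi/2$.

(a) For $\kappa\ge4$,

$$\tfrac14\max\{\sqrt\kappa,\ \kappa\tan^2\theta\}\le\frac1{1-\rho_Q^2}\le\frac1{1-\rho_C^2}\le16\sqrt\kappa+4\kappa\tan^2\theta.$$

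(b) For fixed $\theta$,

$$\lim_{\kappa\to\infty}\kappa(1-\rho_C^2)=\frac{\cos^2\theta}{1-\cos\theta}.$$

(c) For fixed $\kappa>1$ and small $\theta$, the difference $\rho_Q-\rho_0$ lies between two positive constant multiples of $\theta^{4/5}$.

**Proof.** (a) Since $\rho_Q>\rho_0$, we have $1-\rho_Q^2\le4/\sqrt\kappa$. Taking $w=p_{\rho_0}/(1+\rho_0)^2$ in (10) gives

$$\cos^2\theta\ge\Big(1+\frac{(\rho_Q-\rho_0)^2}{1-\rho_Q^2}\Big)^{-1}.$$

Hence $(1-\rho_Q^2)\tan^2\theta\le(1-\rho_0)^2\le4/\kappa$. This proves the first inequality. The second holds because quadratics form a subclass.

For the third, choose $s$ and $y\in(0,1)$ by

$$s^{-2}=16\sqrt\kappa+4\kappa\tan^2\theta,\qquad\frac{1-y}{y^2}=2\tan^2\theta.$$

Then $s^2\le\sqrt q/16\le1/32$ and $y^{-2}\le1+4\tan^2\theta$, so $s^2/y^2\le s^2+q<1$. From (13), $c_1\ge q/2$ and $c_3\ge1/2-q\ge1/4$. Moreover,

$$c_2^2\le2q^2s^2+2s^2(s^2+q)\le\frac{11q}{128}<c_1c_3.$$

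Thus $\sqrt{1-s^2}$ is admissible.

(b) Fix $0<y<\cos\theta$ and $0<\ell<y^2/(1-y)$, and put $s^2=\ell q$. As $q\to0$, both $c_1/q$ and $c_3$ have positive limits, while $c_2^2=O(q^2)$. So (14) holds for small $q$. Letting $\ell$ and $y$ approach their upper limits gives the lower bound on the limit inferior.

Conversely, take $s$ and $y$ satisfying (14) at $\rho=\rho_C$. The inequalities $c_3>0$ and $c_1>0$ give

$$y^2<\cos^2\theta+s^2\sin^2\theta,\qquad\kappa s^2<\frac{(1+s)y^2}{1-y}.$$

By (a), $s\to0$, and the matching upper bound follows.

(c) By Lemma 3.2, $\rho_Q\to\rho_0$ as $\theta\to0$. For $\rho$ slightly larger than $\rho_0$, the range of $\log p_\rho$ has length $\log\kappa+\varepsilon$, where $\varepsilon$ is comparable to $\rho-\rho_0$. Its two extrema on the circle are nondegenerate, uniformly for $\rho$ near $\rho_0$.

The integrand in (11) is $\varphi(e^{\pm d})$, where $d$ is the distance from $\log(tp_\rho)$ to $[\log q,0]$. It increases with $d$ and is comparable to $d^2$ for $d\le1$.

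For every $t$, we have $d\ge\varepsilon/2$ at one extremum, and hence $d\ge\varepsilon/4$ on an arc of length at least a constant times $\sqrt\varepsilon$. For $t=(1+\rho)^{-2}$, we have $d\le\varepsilon$ everywhere and $d=0$ outside an arc of length $O(\sqrt\varepsilon)$. So $-\log\Gamma(\rho)$ is comparable to $\varepsilon^{5/2}$. At $\rho_Q$ it equals $-2\log\cos\theta\sim\theta^2$. □

Part (c) shows that the worst case rate of conjugate gradients is not a Lipschitz function of the error level at $\xi=0$. Part (b), together with (7), measures the value of keeping the old directions:

$$\lim_{\kappa\to\infty}\frac{\log\rho_C}{\log\rho_{\rm LS}}=\frac{(1+\xi)^2}{4\big(1-\sqrt{1-\xi^2}\big)}.$$

For the four error levels illustrated in [1], the values are as follows.

| Relative error $\xi$ | 0.1 | 0.3 | 0.5 | 0.8 |
|---|---|---|---|---|
| Limiting gain over exact line search | 60.3 | 9.2 | 4.2 | 2.0 |

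The same construction settles the case of exact gradients.

**Corollary 5.2.** Let $s_0$ be the unique root in $(0,1)$ of

$$s^4+2qs^3-2qs-2q+q^2=0. \tag{26}$$

If $g_k=r_k$ for all $k$, the worst case rate of Algorithm (1) under A.1 and A.2 is $\rho=\sqrt{1-s_0^2}$. As $\kappa\to\infty$, $1-\rho^2\sim\sqrt{2/\kappa}$.

**Proof.** The polynomial in (26) is convex on $[0,1]$, negative at $0$, and equal to $(1-q)^2>0$ at $1$. So it has exactly one root there. It equals $c_2^2-c_1(2-q(1-s))$ evaluated at $y=1$.

If $0<s<s_0$, we can satisfy (14) by first taking $y$ close to $1$ and then taking $\theta>0$ small. An exact run satisfies (2) for this $\theta$, so Theorem 3.5 bounds its rate by $\sqrt{1-s^2}$. Now let $s$ increase to $s_0$.

For $s=s_0$ and $y=1$, define $(b,a)$ by $b_0=1$ and (20). Then $a=(c_1/c_2)\delta_0$, and (17) and (26) give $F=0$. Lemma 4.3 applies. The construction in Theorem 4.4 therefore yields a run satisfying (19) in which $r_k$ is a positive multiple of $\delta_k$.

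Finally, (26) shows that $s_0\to0$ and $s_0^4\sim2q$ as $q\to0$. □

For comparison, the triple momentum method [14] has rate $1-\sqrt q$, for which $1-\rho^2\sim2/\sqrt\kappa$. On general strongly convex functionals with large $\kappa$, exact minimization over the whole span is thus slower in the worst case than that method, by a factor tending to $\sqrt2$.

Three further extensions need no new argument.

First, Section 3 uses only (5), (6) and the nesting of the subspaces. The upper bounds therefore remain valid when $V_{k+1}$ is any closed subspace that contains $V_k$ and satisfies (6). This includes adaptive Galerkin methods that add many basis functions at a time, and the examples show that the rates remain exact for this larger class.

Second, a fixed scaling or preconditioner is covered by measuring both $\kappa$ and $\theta$ in the inner product that it induces.

Third, the function values in the first $n$ steps of either example can be reproduced in dimension $n+1$. Restrict $f$ to the span of $x_0,g_0,\dots,g_{n-1}$. This preserves the iterates and the minimizer, and it cannot increase the angle between $g_k$ and the gradient.

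## 6 Summary

We have determined the worst case linear rate of exact minimization over the span of gradients with relative error $\xi=\sin\theta$, for every $0<\xi<1$ and $\kappa>1$. For strongly convex quadratics, the rate is the root of $\Gamma(\rho)=\cos^2\theta$, which can be computed from (11). For strongly convex functionals with Lipschitz gradient, it is the smallest $\rho$ for which (14) can be satisfied. Both rates are attained at every step by examples in $\ell^2$. With exact gradients, the second rate is given by the quartic (26).

For $\kappa\ge4$, both rates amount to order $\sqrt\kappa+\kappa\tan^2\theta$ gradient evaluations per digit. Extending the correction (4) to all past directions therefore retains the conjugate gradient order for errors up to order $\kappa^{-1/4}$, without any tuning. At a fixed error level, its worst case advantage over an exact line search stays bounded as $\kappa$ grows.
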